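\documentclass[english]{article}
\usepackage[a4paper,lmargin=70pt,rmargin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bT}{\bar\Theta}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Asymptotics of Wide Networks at Large Learning Rates:\\ the Exact SGD Threshold and the Limit Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The large width expansion describes a fixed number of training steps. We determine when its leading term describes the whole of training, and construct the limit that takes over at larger learning rates. For networks of any depth in the neural tangent scaling, mini-batch gradient descent stays lazy if and only if a Lyapunov exponent $\gamma$ built from the limiting kernel is negative. For smooth activations and $\gamma>0$, training has a second infinite width limit, located near step $\log n/(2\gamma)$, where $n$ is the width. In this limit the loss is of order $n$, the features of every layer move by an amount of order one, and the law of the dynamics does not depend on the training labels.
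\end{abstract}

\tableofcontents

\section{Introduction}

Much of what is known about the training of deep networks comes from taking the width $n$ to be large. In the neural tangent scaling the network then evolves as a linear model \cite{ntk,lee}. Dyer and Gur-Ari \cite{dg} and Huang and Yau \cite{hy} organized the departures from this model as a series in $1/n$. The aim stated in \cite{dg} is to learn whether infinite width is a faithful guide to real training.

For stochastic gradient descent (SGD), the series of \cite{dg} is taken at a fixed number of steps, and in that form it exists at every learning rate. Experiments show that this is not the whole picture. At large learning rates the loss spikes after about $\log n$ steps, and the kernel changes by an amount that does not shrink with the width \cite{catapult,zhu2}. This is called the catapult effect, and no finite order of the series captures it. Two questions follow. For which learning rates does the linear model describe SGD at all times? And is there an infinite width limit when it does not?

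We answer both for deep non-linear networks. The answers are governed by the random matrices that evolve the residual of the linear model,
\begin{align}
 A_t=I-\eta\bT P_t\,,\qquad A_{t:s}=A_{t-1}\cdots A_s\,. \label{eq:A}
\end{align}
Here $\eta$ is the learning rate, $\bT$ is the limiting Neural Tangent Kernel (NTK) on the training set, and $P_t$ projects on the mini-batch of step $t$.

\paragraph{Our contribution.}
\begin{enumerate}
\item We locate the boundary of the lazy phase of SGD, for any depth and for smooth or ReLU activations. The phase consists of the learning rates at which the top Lyapunov exponent $\gamma$ of \eqref{eq:A} is negative. Inside it, spikes have probability $n^{-p/2+o(1)}$ for an exponent $p$ that we identify. On the boundary $\gamma=0$ the loss already reaches order $n$.
\item For smooth activations and $\gamma>0$ we prove that training, viewed from the spike, converges as $n\to\infty$. This is our main result. The learning rate may be arbitrarily far above the threshold. The limit is a trajectory of the maximal update ($\mu$P) dynamics that leaves the initialization at time $-\infty$.
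\item We show that in this limit the features of every hidden layer move, and that the law of the limit is the same for all labels.
\end{enumerate}

\paragraph{Limitations of our approach.}
The depth and the training set are fixed as $n\to\infty$. We exclude full-batch training and finitely many learning rates. The second limit is not constructed for ReLU. It covers any bounded number of steps around the spike, and we do not prove that training converges afterwards. Our statements about the end of training above the threshold are therefore conditional. We neither use nor prove the conjecture of \cite{dg} on correlation functions.

\paragraph{Related work.}
Lazy training was proved for gradient descent below its linear stability threshold in \cite{lee}, and for SGD with small steps in \cite{als}. The catapult effect was found in \cite{catapult} and analyzed there for a linear network with one hidden layer. It was proved for quadratic models and for homogeneous networks with one hidden layer in \cite{zhu1,meltzer}.

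The closest work is that of Gess and Heydecker \cite{gh}. For a shallow model whose kernel reduces to one or two scalars, they separate a regime of certain SGD spikes from a regime of polynomially rare ones. Theorem~\ref{thm:phase} establishes that picture for deep networks. Lyapunov exponents were used to characterize the stability of a given minimum of a fixed model in \cite{ce}. For mean-square stability see \cite{wme}, and for heavy tails produced by random matrix products see \cite{kesten,gsz}.

The $\mu$P limit was constructed for a fixed number of steps by Yang and Hu \cite{yh}; see \cite{bp} for a field theory formulation and \cite{wen} for its fluctuations. At a fixed number of steps the neural tangent scaling does not learn features \cite{yh}. Theorem~\ref{thm:limit} concerns a diverging number of steps, and we know of no earlier limit of this kind for deep non-linear networks. Its proof borrows three ideas: perturbation of matrix products as in \cite{ruelle}, bounds on response kernels as in \cite{ccm}, and Yudovich's uniqueness argument for vector fields that are not quite Lipschitz \cite{yud}.

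\medskip
Section~\ref{sec:main} states the results and Section~\ref{sec:app} draws consequences. Section~\ref{sec:rm} develops the random matrix method and proves Theorem~\ref{thm:phase}. A Discussion follows, and the remaining proofs are in the Appendices.

\section{Asymptotics of stochastic gradient descent}\label{sec:main}

\subsection{Notation}

We use the network of \cite{dg}, with $d\ge1$ hidden layers of width $n$:
\begin{align}
 h^1=Ux\,,\qquad \phi^l=\sigma(h^l)\,,\qquad h^{l+1}=n^{-1/2}W^l\phi^l\,,\qquad f(x)=n^{-1/2}V^T\phi^d\,.
\end{align}
The parameter vector is $\theta$, and the entries of $\theta_0$ are independent standard Gaussians. The training set is $(x_a,y_a)_{a\le M}$. The batches $B_t$ are independent uniform subsets of size $b$, where $1\le b<M$, and
\begin{align}
 \theta_{t+1}=\theta_t-\eta\sum_{a\in B_t}(f(x_a)-y_a)\nabla_\theta f(x_a)\,,\qquad L_t=\frac12\sum_{a\le M}(f(x_a;\theta_t)-y_a)^2\,.
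\end{align}

We write $|\cdot|$ for the Euclidean norm. For vectors in $\bR^n$ and for parameter vectors we set $\langle u,v\rangle=u\cdot v/n$ and $\|u\|=|u|/\sqrt n$. For linear maps, $\|\cdot\|$ is the operator norm. Let $F(\theta)=n^{-1/2}(f(x_a))_{a\le M}$, let $J$ be its derivative, and let $J^*$ be the adjoint with respect to $\langle\cdot,\cdot\rangle$. Then the NTK is $\Theta(\theta)=JJ^*$, and
\begin{align}
 \theta_{t+1}=\theta_t-\eta J(\theta_t)^*P_tr_t\,,\qquad r_t=F(\theta_t)-y/\sqrt n\,,\qquad L_t=\tfrac n2|r_t|^2\,. \label{eq:sgd}
\end{align}
We put $J_0=J(\theta_0)$. The limit of $\Theta(\theta_0)$ is $\bT$, and $\bT_B$ is its restriction to a batch $B$. Constants $c,C>0$ do not depend on $n$.

We assume the following throughout.
\begin{itemize}
\item[(A1)] The inputs are non-zero and pairwise non-parallel. The activation is ReLU, with $\sigma'(0)=0$, or it is \emph{smooth}, by which we mean $C^2$ and non-affine with $\sigma',\sigma''$ bounded.
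\item[(A2)] The graph of non-zero entries of $\bT$ is connected, and each $\bT_B$ has a simple top eigenvalue.
\item[(A3)] For every $B$ and all $\lambda,\lambda'\in\mathrm{spec}(\bT_B)\cup\{0\}$, we have $\eta(\lambda+\lambda')\ne2$.
\end{itemize}
Assumption (A1) makes $\bT$ positive definite (Lemma~\ref{lem:init}). By the Perron--Frobenius theorem, (A2) holds whenever the entries of $\bT$ are positive. Assumption (A3) removes finitely many values of $\eta$.

\subsection{The lazy phase and its boundary}

Define
\begin{align}
 \gamma=\lim_{t\to\infty}\frac1t\bE\log\|A_{t:0}\|\,,\qquad
 \Lambda(q)=\lim_{t\to\infty}\frac1t\log\bE\|A_{t:0}\|^q\,,\qquad
 \eta_1=\frac{2}{\max_B\lambda_{\max}(\bT_B)}\,.
\end{align}
By subadditivity both limits are infima over $t$. The function $\Lambda$ is convex on $[0,\infty)$ and $\Lambda(0)=0$. If $\gamma<0$, there is therefore $p\in(0,\infty]$ such that $\Lambda<0$ on $(0,p)$ and $\Lambda>0$ on $(p,\infty)$.

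\begin{thm}\label{thm:phase}
(a) Let $\gamma<0$. With probability tending to one, $\theta_t$ converges to a point of zero loss. The sequence $\sup_t|\theta_t-\theta_0|$ is tight, and $\sup_t\|\Theta(\theta_t)-\bT\|\to0$ in probability. For every small enough $\delta>0$,
\begin{align}
 \frac{\log\bP\left(\sup_tL_t\ge\delta n\,\middle|\,\theta_0\right)}{\log n}\longrightarrow-\frac p2\qquad\text{in probability.} \label{eq:rare}
\end{align}
The exponent $p$ is finite if and only if $\eta>\eta_1$.

(b) Let $\gamma\ge0$. Then $\liminf_n\bP(\sup_tL_t\ge\delta n)\ge1-C\delta^c$ for all $\delta>0$.
\end{thm}

For $\eta<\eta_1$ we have $\gamma<0$. If the top eigenvalues of the $\bT_B$ are not all equal, this persists on an interval above $\eta_1$ (Lemma~\ref{lem:mat}). For large $\eta$ we have $\gamma>0$, because $\gamma\ge M^{-1}\bE\log|\det A_0|$. As an example, take $b=1$ and inputs of equal norm. Then $\det A_0=1-\eta\bT_{11}$, and the lazy phase is exactly $\eta<2/\bT_{11}$.

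\subsection{The large width limit beyond the boundary}

Let $\sigma$ be smooth and $\gamma>0$. Fix a finite set $\mathcal X$ of inputs that contains the training inputs. We record the list $O(\theta)$ of the numbers
\begin{align}
 \nabla_\theta f(x)\cdot\nabla_\theta f(x')\,,\quad \frac{f(x)f(x')}{n}\,,\quad \langle\phi^l(x),\phi^l(x')\rangle\,,\quad \|\phi^l(x;\theta)-\phi^l(x;\theta_0)\|\,,
\end{align}
for $x,x'\in\mathcal X$ and $l\le d$. We measure time with the linear model. Its residual is $\hat r_t=A_{t:0}r_0$, and $\tau$ is the last step at which $|\hat r_t|<1$.

The limit is assembled from short runs with no labels.

\begin{definition}\label{def:seed}
Given $v\in\bR^M$ and batches $\mathbf B=(B_j)_{j\ge-k}$, the \emph{seeded run} is
\begin{align}
 \vartheta_{-k}=\theta_0+J_0^*\bT^{-1}v\,,\qquad \vartheta_{j+1}=\vartheta_j-\eta J(\vartheta_j)^*P_jF(\vartheta_j)\,.
\end{align}
The deterministic limit of $O(\vartheta_j)$ as $n\to\infty$ is denoted by $O^k_j(v,\mathbf B)$.
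\end{definition}

A seeded run is $\mu$P training with zero labels. Its limit is computed by the recursion \eqref{eq:site} below, and is even in $v$. In Lemma~\ref{lem:lin} we show that $(\hat r_{\tau+j},B_{\tau+j})_{j\in\mathbb Z}$ converges in law, up to an overall sign of the vectors. The limit $(v_j,\mathbf B_j)_{j\in\mathbb Z}$ has a law that depends only on $\bT$, $\eta$ and $b$.

\begin{thm}\label{thm:limit}
Let $\sigma$ be smooth and $\gamma>0$. Then $\tau/\log n\to1/(2\gamma)$ in probability, and the finite-dimensional distributions of $(O(\theta_{\tau+j}))_{j\in\mathbb Z}$ converge to those of
\begin{align}
 O_j=\lim_{k\to\infty}O^k_j(v_{-k},\mathbf B)\,,
\end{align}
where the last limit exists in probability. The law of $(O_j)$ does not depend on the labels.

Almost surely, for all sufficiently negative $j$, the limits of $L_{\tau+j}/n$ and of $\max_a\|\phi^l(x_a;\theta_{\tau+j})-\phi^l(x_a;\theta_0)\|$ are strictly positive, for every layer $l$. They tend to zero as $j\to-\infty$.
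\end{thm}

Here is the intuition. Equation \eqref{eq:sgd} is $\mu$P training with labels of size $n^{-1/2}$, started within $n^{-1/2}$ of a fixed point. When $\gamma>0$ the fixed point is unstable, and the network leaves it along a random unstable manifold. The labels set the initial displacement, and the batch noise erases the memory of that displacement on the way out.

The difficulty is that the gradient is not Lipschitz uniformly in $n$, so unstable manifold theorems do not apply. Fixed-horizon limit theorems do not apply either, because the escape takes order $\log n$ steps. We prove instead that the backpropagated signals have Gaussian tails along any path of small total length, whatever its number of steps. This is enough to replace the Lipschitz bound.

\section{Applications to training dynamics}\label{sec:app}

\subsection{Finite width corrections}

At any fixed step, the $k$-th moment of $L_t/n$ is $\cO(n^{-k})$, in line with the power counting of \cite{dg}. Over the whole of training this counting stops at a finite order, even in the lazy phase. Indeed, for $\gamma<0$ and $k>p/2$, equations \eqref{eq:rare} and \eqref{eq:length} give
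\begin{align}
 \bE\Big[\min\big(1,\sup_tL_t/n\big)^k\,\Big|\,\theta_0\Big]=n^{-p/2+o(1)}\,.
\end{align}
The mean-square stability threshold corresponds to $p=2$. It marks the point where spikes overtake the $1/n$ term, while typical runs remain lazy up to $\gamma=0$. There the transition is discontinuous: $\sup_tL_t/n$ tends to zero when $\gamma<0$, and is bounded away from zero in probability when $\gamma=0$.

\subsection{After the spike}

The next result concerns late times. It is proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor}
Let $\sigma$ be smooth and $\gamma>0$.
\begin{enumerate}
\item There is $\delta>0$ such that the following holds almost surely for every $n$. If $\theta_t$ converges to a point $\theta_\infty$ of zero loss, and $L_t>0$ for all $t$, then $\|\Theta(\theta_\infty)-\bT\|\ge\delta$.
\item Suppose that $\theta_t\to\theta_\infty$ at a width-independent rate after the spike, in the sense that
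$\lim_{j\to\infty}\limsup_n\bP(\|\theta_\infty-\theta_{\tau+j}\|>\epsilon)=0$ for all $\epsilon>0$.
Then $O(\theta_\infty)$ converges in law to $\lim_{j\to\infty}O_j$, whose law does not depend on the labels.
\item If $\eta b\sup\sigma^2<2$, the limits of $L_{\tau+j}/n$ are almost surely summable over $j\in\mathbb Z$. In particular, the limiting loss returns to zero.
\end{enumerate}
\end{cor}

The condition in part 3 is compatible with $\gamma>0$. For $\sigma=\tanh$ and $b=1$, scaling up the inputs sends each $\bT_{aa}$, and hence $\gamma$, to infinity at fixed $\eta<2$.

Catapults have been credited with producing features that are adapted to the task \cite{zhu2}. By Theorem~\ref{thm:limit} and part 2, on a fixed training set the law of the feature kernels produced by the spike loses all dependence on the labels as the width grows.

\section{Random matrix products for wide networks}\label{sec:rm}

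In this section we compare SGD with the product \eqref{eq:A} and prove Theorem~\ref{thm:phase}. The only fact needed about the network is the following, proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:init}
The sequences $\sqrt n|r_0|$ and $1/(\sqrt n|r_0|)$ are tight. The contribution of $U$ to $\Theta(\theta_0)$ has a positive definite limit. There is $\beta\in(0,1]$ such that, with probability tending to one, $n^{-1}\le|r_0|\le n^{-1/4}$, $\|\Theta(\theta_0)-\bT\|\le n^{-\beta}$, and
\begin{align}
 \|J(\theta)-J_0\|\le C\big(\|\theta-\theta_0\|^\beta+n^{-\beta}\big)\qquad\text{whenever }\|\theta-\theta_0\|\le1\,.
\end{align}
\end{lemma}

We work on this event. Let $\bar J_t$ be the average of $J$ over the segment from $\theta_t$ to $\theta_{t+1}$. Then, exactly,
\begin{align}
 r_{t+1}=(A_t+E_t)r_t\,,\qquad E_t=\eta\big(\bT-\bar J_tJ(\theta_t)^*\big)P_t\,. \label{eq:rec}
\end{align}
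This also holds for ReLU, since the chain rule is valid almost everywhere on a segment. Put $\ell_t=\sum_{s\le t}|r_s|$, so that $\ell_t\ge n^{-1}$. While $\ell_t\le c$, induction gives $\|\theta_{t+1}-\theta_0\|\le C\ell_t$ and $\|E_t\|\le C\ell_t^\beta$. The $A_t$ are invertible by (A3). Hence, for each $m$, if $\ell_t$ is below a constant that depends on $m$,
\begin{align}
 |r_{t+m}-A_{t+m:t}r_t|\le C_m\ell_t^\beta|r_t|\,,\qquad C_m^{-1}|r_t|\le|r_{t+i}|\le C_m|r_t|\quad(i\le m)\,. \label{eq:block}
\end{align}

A family of invertible matrices is \emph{strongly irreducible} if it preserves no finite union of proper non-zero subspaces. It is \emph{proximal} if some product has a simple eigenvalue that strictly dominates the others in modulus. For a finitely supported law with both properties, there is a unique stationary measure $\pi$ on projective space, and $\gamma$ is the $\pi$-average of $\bE\log(|A_0v|/|v|)$. Moreover, by Le Page's theorem there are $\alpha,\varrho\in(0,1)$ with
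\begin{align}
 \bE\,\mathrm{dist}(A_{t:0}v,A_{t:0}v')^\alpha\le C\varrho^t\,\mathrm{dist}(v,v')^\alpha\,, \label{eq:lepage}
\end{align}
where $\mathrm{dist}$ is the sine of the angle. See \cite[Part A, Chapters III and V]{bl}. Below, a \emph{word} is a product of possible values of $A_0$.

\begin{lemma}\label{lem:mat}
If $\eta<\eta_1$, then $\gamma<0$ and $p=\infty$. If the $\lambda_{\max}(\bT_B)$ are not all equal, then $\gamma<0$ in a neighborhood of $\eta_1$. If $\eta>\eta_1$, the law of $A_0$ is strongly irreducible and proximal, $\Lambda(q)>0$ for large $q$, and the following hold.
\begin{enumerate}
\item[(i)] For each $C_0$ there is $m$ such that every $v$ has a word $w$ of length $m$ with $|wv|\ge C_0|v|$.
\item[(ii)] For $q>0$ we have $\bE|A_{m:0}v|^q\ge c_qe^{m\Lambda(q)}|v|^q$ for all $v$ and all $m\ge M$.
\item[(iii)] There is an $\alpha$-H\"older function $\psi$ on projective space such that $X(v)=\log|v|+\psi(v)$ satisfies $\bE X(A_0v)=X(v)+\gamma$.
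\end{enumerate}
\end{lemma}

\begin{proof}
Write $A_B=I-\eta\bT P_B$. Since $b<M$, the $P_B$ span the diagonal matrices. A subspace invariant under all $A_B$ is thus invariant under each $\bT e_ae_a^T$. If it contains a vector with $v_a\ne0$, it contains the column $\bT e_a$, and then by connectedness every column of $\bT$. So the family is irreducible. For $v\neq0$ the vectors $wv$, with $w$ of length less than $M$, therefore span $\bR^M$. By compactness,
\begin{align}
 \sum_{\mathrm{length}(w)<M}|Gwv|\ge c\|G\||v|\qquad\text{for every matrix }G\,. \label{eq:span}
\end{align}

Each $A_B$ is self-adjoint for the norm $|\bT^{-1/2}\cdot|$, with eigenvalues $1-\eta\lambda$ for $\lambda\in\mathrm{spec}(\bT_B)\cup\{0\}$. Suppose that $\eta\le\eta_1$ and that some batch has $\eta\lambda_{\max}(\bT_B)<2$. Then no factor increases this norm, and that batch strictly shortens every $v$ with $P_Bv\ne0$. By \eqref{eq:span}, every $v\neq 0$ is strictly shortened by a word of length $M$. Compactness gives $\Lambda(q)<0$ for all $q>0$, and so $\gamma<0$. This proves the first claim. The second follows because $\gamma$ is upper semicontinuous in $\eta$.

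Now let $\eta>\eta_1$. If the $A_B$ permute finitely many subspaces, a suitable power $A_B^{2k}$ fixes each of them. By (A3), distinct eigenvalues of $A_B$ have distinct moduli, so $A_B$ is a polynomial in $A_B^{2k}$. Each subspace is then invariant, hence trivial. This is strong irreducibility. By (A2), some $A_B$ has a simple dominant eigenvalue of modulus greater than one. This gives proximality, and repeating that batch shows that $\Lambda(q)>0$ for large $q$.

For (i), take $G$ in \eqref{eq:span} to be a high power of this $A_B$, and pad the word to a fixed length. For (ii), if $w$ has length $i<M$, then $\bE|A_{m:0}v|^q\ge c\,\bE|A_{m-i:0}wv|^q\ge c_q\bE|A_{m:0}wv|^q$. Sum over $w$ and use \eqref{eq:span}. For (iii), let $\varphi(v)=\bE\log(|A_0v|/|v|)$ and $\psi(v)=\sum_{t\ge0}(\bE\varphi(A_{t:0}v)-\gamma)$. The series converges in H\"older norm by \eqref{eq:lepage}.
\end{proof}

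\begin{proof}[Proof (Theorem~\ref{thm:phase})]
We condition on $\theta_0$. A \emph{block time} is a multiple of $m$.

\emph{Part (a), upper bound.} Let $0<q<p$ and take $m$ so large that $\bE\|A_{m:0}\|^q\le1/4$. Let $N$ be the first block time with $\ell_N\ge\delta_1$. If $\delta_1$ is small, \eqref{eq:block} gives $\bE[|r_{im}|^q;\,im\le N]\le2^{-i}|r_0|^q$. Summing over blocks,
\begin{align}
 \bE\,\ell_N^q\le C|r_0|^q\,,\qquad \bP(N<\infty)\le C|r_0|^q\,. \label{eq:length}
\end{align}
On $N=\infty$ the residuals are summable and $\sup_t\|\theta_t-\theta_0\|\le C\ell_\infty$. With Lemma~\ref{lem:init}, this proves convergence, tightness and constancy of the kernel. Taking $\delta_1<\sqrt{2\delta}$ and $q\uparrow p$ gives the upper bound in \eqref{eq:rare}.

\emph{Part (a), lower bound.} By Lemma~\ref{lem:mat}, $p<\infty$ exactly when $\eta>\eta_1$. In that case let $q<p<q'$. By (ii) we can enlarge $m$ so that $\bE|A_{m:0}v|^{q'}\ge2|v|^{q'}$. For small $\delta_1$, the process $|r_{im\wedge N}|^{q'}$ is then a submartingale bounded by one. It tends to zero on $N=\infty$, so $\bE[|r_N|^{q'};N<\infty]\ge|r_0|^{q'}$. Together with \eqref{eq:length}, this gives
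\begin{align}
 \bP\big(N<\infty,\ |r_N|\ge c|r_0|^{1-q/q'}\big)\ge\tfrac12|r_0|^{q'}\,.
\end{align}
By (i) and \eqref{eq:block} there are $m_0,\delta_2,c_0>0$, independent of $q$ and $q'$, with the following property. While $\ell_t\le\delta_2$, the next $m_0$ steps at least double $|r_t|$ with conditional probability at least $c_0$. Starting at $N$, we ask for consecutive doublings until $|r_t|\ge\sqrt{2\delta}$. They add at most $C\sqrt\delta$ to $\ell_t$, so $\ell_t$ stays below $\delta_2$ if $\delta$ and $\delta_1$ are small. At most $C+(1-q/q')\log_2(1/|r_0|)$ doublings are needed. Letting $q,q'\to p$ proves \eqref{eq:rare}.

\emph{Part (b).} Here $\eta>\eta_1$. By (i), choose $m$ so that from every vector some word of length $m$ raises $X$ by at least $2$. Let $Y=X(r_{t+m})-X(r_t)$. For small $\ell_t$, conditionally on the past, $|Y|\le C$, $\bE Y\ge-C\ell_t^{\alpha\beta}$ and $\bP(Y\ge1)\ge c$. Since $e^u\ge1+u+u_+^2/2$,
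\begin{align}
 \bE\,e^{\omega Y}\ge1+c\omega^2-C\omega\ell_t^{\alpha\beta}\qquad(\omega>0)\,. \label{eq:sub}
\end{align}
Put $\rho_i=2^i|r_0|$. Let $T_i$ be the first block time with $|r_t|\ge\rho_i$, and $N_i$ the first with $\ell_t\ge\sqrt{\rho_i}$. Say that stage $i$ succeeds if $T_i<N_i$. Stage $0$ succeeds. Let $\rho_i$ be small and set $S=T_{i+1}\wedge N_{i+1}$. Up to time $S$ we have $e^{X(r_t)}\le C\rho_i$. Stage $i+1$ can fail in two ways.

The first is $S=N_{i+1}<\infty$. By \eqref{eq:sub} with $\omega=1$, before $S$ the process $e^{X}$ grows in conditional mean by a factor $1+c$ per block. Summing the increments gives $\bE\ell_S\le C\rho_i$, so this failure has probability at most $C\sqrt{\rho_i}$.

The second is $S=\infty$, in which case $r_t\to0$. Take $\omega=C\rho_i^{\alpha\beta/2}$ in \eqref{eq:sub}, so that $e^{\omega X}$ is a bounded submartingale until $S$. If stage $i$ succeeds, then $T_i\le S$ and the value at $T_i$ is at least $(c\rho_i)^\omega$. Given the past at $T_i$, we then have $\bP(S<\infty)\ge(c/C)^\omega\ge1-C\omega$.

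So the first failure occurs at stage $i+1$ with probability at most $C\rho_i^c$. Summing over $\rho_i<\sqrt{2\delta}$ proves the claim for small $\delta$. Enlarging $C$ covers the other values.
\end{proof}

\section{Discussion}

A wide network trained by SGD has two infinite width limits, and the sign of one Lyapunov exponent selects between them. Below the threshold the linear model describes typical runs at all times, with spikes whose probability is a power of $n$ set by the learning rate. Above it the linear model lasts for about $\log n/(2\gamma)$ steps and then hands over to the $\mu$P dynamics. Whether a wide network changes its features therefore depends on the learning rate as well as on the parameterization.

Several questions remain. The recursion \eqref{eq:site} does not involve the width, and its late-time behavior should determine the largest learning rate at which training converges. We also do not know the limit at $\gamma=0$, or for ReLU. Finally, the labels enter \eqref{eq:sgd} through $y/\sqrt n$, which suggests that they return to the limit when the training set grows in proportion to the width.

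\appendix

\section{Network estimates}\label{app:net}

For each input define the backward signals $z^d=V$, $g^l=\sigma'(h^l)z^l$ and $z^l=n^{-1/2}(W^l)^Tg^{l+1}$, where products of vectors are taken entrywise. The $U$, $W^l$ and $V$ blocks of $J^*e_a$ are
\begin{align}
 g^1_ax_a^T\,,\qquad n^{-1/2}g^{l+1}_a(\phi^l_a)^T\,,\qquad \phi^d_a\,. \label{eq:grad}
\end{align}
The \emph{size} of $\theta$ is $n^{-1/2}\max(|U|,|V|,\max_l\|W^l\|)$. It is 1-Lipschitz for $\|\cdot\|$, and at $\theta_0$ it is bounded by a constant with probability tending to one. On parameters of bounded size all the signals and $J$ are bounded in norm, and $h^l$, $\phi^l$ and $F$ are Lipschitz. For two such points $\theta,\tilde\theta$,
\begin{align}
 \|g^l-\tilde g^l\|&\le C\|z^l-\tilde z^l\|+\big\|(\sigma'(h^l)-\sigma'(\tilde h^l))\tilde z^l\big\|\,,\nonumber\\
 \|z^{l-1}-\tilde z^{l-1}\|&\le C\|g^l-\tilde g^l\|+C\|\theta-\tilde\theta\|\,. \label{eq:layer}
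\end{align}

\subsection{Initialization}

\begin{proof}[Proof (Lemma~\ref{lem:init})]
Given the previous layers, the neurons of a layer have independent Gaussian preactivations, with covariance equal to the Gram matrix of the previous features. The Gaussian averages of $\sigma(h_a)\sigma(h_{a'})$ and $\sigma'(h_a)\sigma'(h_{a'})$ are H\"older in the covariance near any matrix with positive diagonal. For Lipschitz functions this follows from H\"older continuity of the matrix square root, and for the step function from the arccosine formula. By Chebyshev's inequality and induction, $\langle\phi^l_a,\phi^l_{a'}\rangle$ and $\langle\sigma'(h^l_a),\sigma'(h^l_{a'})\rangle$ converge at a polynomial rate, and their limits are positive for $a=a'$. Given the hidden weights, each $f(x_a)$ is Gaussian with variance $\|\phi^d_a\|^2$. This proves the claims about $r_0$.

Let $\Pi$ project on the span of the vectors $\phi^l_a$. The forward pass and $g^{l+1}$ depend on $W^l$ only through $W^l\Pi$. So we may write $(I-\Pi)z^l=(I-\Pi)\zeta$, where $\zeta=n^{-1/2}\tilde W^Tg^{l+1}$ and $\tilde W$ is a Gaussian matrix independent of the forward pass and of the other layers. The norm $|\Pi\zeta|$ is tight. So is $|\Pi z^l|$, because $\Pi z^l$ is the image of $V$ under a matrix that is independent of $V$, has rank at most $M$, and has tight norm. Thus $|z^l-\zeta|$ is tight. It follows that the normalized $4$-norm $\|z^l\|_4$ is bounded with probability tending to one, and that
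\begin{align}
 \langle g^l_a,g^l_{a'}\rangle=\langle\sigma'(h^l_a),\sigma'(h^l_{a'})\rangle\langle g^{l+1}_a,g^{l+1}_{a'}\rangle+\cO_\bP(n^{-1/2})\,.
\end{align}
For $l=d$ the same holds with the last inner product replaced by one. By \eqref{eq:grad}, $\Theta(\theta_0)$ converges at a polynomial rate.

The limiting contribution of $U$ is $x_a\cdot x_{a'}\prod_l\bE\,\sigma'(h^l_a)\sigma'(h^l_{a'})$. By the Schur product theorem, it is enough to show that this matrix is positive definite when only the factor $l=1$ is kept. A null vector $v$ would make $u\mapsto\sum_av_a\sigma(u\cdot x_a)$ constant. Fix $a$. Differentiate along $x_a$ and, for each $a'\ne a$, along a direction orthogonal to $x_{a'}$ but not to $x_a$. This gives $v_a\sigma^{(M)}=0$ as a distribution. Since $\sigma$ is not a polynomial, $v=0$.

Finally, let $D=\|\theta-\theta_0\|\le1$ and use \eqref{eq:layer} with $\tilde\theta=\theta_0$. By H\"older's inequality it suffices to bound $\|\sigma'(h^l)-\sigma'(\tilde h^l)\|_4^4$. For smooth $\sigma$ this is at most $CD^2$. For ReLU it is at most $CD^2/s^2$ plus the fraction of neurons with $|\tilde h^l|\le s$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to one that fraction is at most $Cs+n^{-1/3}$ for all $s$. Take $s=D^{2/3}$.
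\end{proof}

\subsection{Stability}

From now on $\sigma$ is smooth. Let $\tail_R(\theta)=\sum_{l,x\in\mathcal X}\|(|z^l(x)|-R)_+\|$. Entrywise,
\begin{align}
 |(\sigma'(h)-\sigma'(\tilde h))\tilde z|\le CR|h-\tilde h|+C(|\tilde z|-R)_+\,. \label{eq:trunc}
\end{align}
Inserting this in \eqref{eq:layer} gives, for points of bounded size and $R\ge1$,
\begin{align}
 \|J(\theta)-J(\tilde\theta)\|+\sum_{l,x}\big(\|z^l-\tilde z^l\|+\|g^l-\tilde g^l\|\big)\le C\big(R\|\theta-\tilde\theta\|+\tail_R(\tilde\theta)\big)\,. \label{eq:stab}
\end{align}
The bound is linear in $R$ at every depth, and it involves the tails of only one of the two points.

Call a random $\theta$, indexed by $n$, \emph{tame} if its size is tight and $\lim_{R\to\infty}\limsup_n\bP(\tail_R(\theta)>\epsilon)=0$ for all $\epsilon>0$. Write $\theta^k\rightsquigarrow\theta$ if $\lim_{k\to\infty}\limsup_n\bP(\|\theta^k-\theta\|>\epsilon)=0$ for all $\epsilon>0$, and use the same notation for other quantities.

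\begin{lemma}\label{lem:closed}
If each $\theta^k$ is tame and $\theta^k\rightsquigarrow\theta$, then $\theta$ is tame and $(F,J,O)(\theta^k)\rightsquigarrow(F,J,O)(\theta)$. The same holds with all probabilities restricted to a given sequence of events.
\end{lemma}

\begin{proof}
The size of $\theta$ is tight, so the forward signals converge. So does $z^d=V$. Suppose that $z^l(\theta^k)\rightsquigarrow z^l(\theta)$. The map $z\mapsto\|(|z|-R)_+\|$ is 1-Lipschitz, so $z^l(\theta)$ inherits the tail condition from the $z^l(\theta^k)$. Apply \eqref{eq:layer} and \eqref{eq:trunc} with $\theta$ in the role of $\tilde\theta$, and let $n\to\infty$, $k\to\infty$ and $R\to\infty$ in this order. Then $g^l$ and $z^{l-1}$ converge. Downward induction on $l$ completes the proof.
\end{proof}

\section{Gaussian tails along short paths}

A seeded run has the form $\vartheta_{s+1}=\vartheta_s+J(\vartheta_s)^*c_s$, starting from $\theta_0$. The first coefficient vector is $\bT^{-1}v$, and the later ones are $-\eta P_sF(\vartheta_s)$. We label the signals by $\mu=(s,x)$ with $x\in\mathcal X$, and set $c_\mu=0$ for inputs outside the training set. Inequalities between labels refer to their steps.

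We use the Master Theorem for tensor programs \cite{tp3}, \cite[Section 7]{yh}. It applies to a fixed finite computation built from Gaussian vectors, matrices $\mathsf W$ with independent $\mathcal N(0,1/n)$ entries, their transposes, coordinate averages, and pseudo-Lipschitz entrywise maps. It states that coordinate averages of pseudo-Lipschitz functions converge to expectations for a single neuron. In that description a product $\mathsf W\phi$ becomes a centered Gaussian plus a correction. The Gaussians attached to $\mathsf W\phi$ and $\mathsf W\phi'$ have covariance $\bE\phi\phi'$. The correction is $\sum_g g\,\bE[\partial\phi/\partial Z_g]$, where $Z_g$ is the Gaussian attached to an earlier product $\mathsf W^Tg$. The rule for $\mathsf W^T$ is symmetric.

By \eqref{eq:grad}, a seeded run is such a computation. Write $c_\mu$ for the limiting coefficients. A neuron of layer $l$ satisfies $\phi_\mu=\sigma(h_\mu)$, $g_\mu=\sigma'(h_\mu)z_\mu$ and
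\begin{align}
 h_\mu&=H_\mu+\sum_{\nu<\mu}\big(\chi^{l-1}_{\mu\nu}+c_\nu\Phi^{l-1}_{\mu\nu}\big)g_\nu\,,&
 \Phi^l_{\mu\nu}&=\bE\phi_\mu\phi_\nu\,,& \chi^l_{\mu\nu}&=\bE\frac{\partial\phi_\mu}{\partial Z_\nu}\,,\nonumber\\
 z_\mu&=Z_\mu+\sum_{\nu\le\mu}\big(\tilde\chi^{l+1}_{\mu\nu}+1_{\nu<\mu}c_\nu\tilde\Phi^{l+1}_{\mu\nu}\big)\phi_\nu\,,&
 \tilde\Phi^l_{\mu\nu}&=\bE g_\mu g_\nu\,,& \tilde\chi^l_{\mu\nu}&=\bE\frac{\partial g_\mu}{\partial H_\nu}\,. \label{eq:site}
\end{align}
Here $H$ and $Z$ are independent centered Gaussian families with covariances $\Phi^{l-1}$ and $\tilde\Phi^{l+1}$. The derivatives are those of the explicit functions of $(H,Z)$ defined by the recursion, with the coefficients held fixed. The boundary values are $\Phi^0_{\mu\nu}=x_\mu\cdot x_\nu$, $\tilde\Phi^{d+1}_{\mu\nu}=1$ and $\chi^0=\tilde\chi^{d+1}=0$.

\begin{lemma}\label{lem:unif}
For fixed $k$, $j$, $R$ and batches, $F(\vartheta_j)$, $O(\vartheta_j)$ and $\tail_R(\vartheta_j)$ converge in probability to continuous functions of $v$, uniformly on compact sets. The point $\vartheta_j$ is tame for any bounded random seed and any random batches, even if these depend on $\theta_0$. The function $O^k_j$ is even in $v$.
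\end{lemma}

\begin{proof}
For fixed $v$ the Master Theorem gives convergence and tameness. By \eqref{eq:stab} and induction on $j$, each $v$ then has a neighborhood on which the parameters and signals vary by at most a prescribed $\epsilon$, with probability tending to one. Cover a compact set by finitely many such neighborhoods, and note that only finitely many batch sequences are involved. This proves the first two claims. Changing the signs of both $v$ and the initial $V$ changes the sign of $V$ along the run. This preserves $O$ and the law of $\theta_0$.
\end{proof}

\begin{lemma}\label{lem:tail}
There are $\ell_*,c,C>0$, independent of the number of steps, with the following property. If the limiting coefficients used to reach $\vartheta_j$ satisfy $\sum_\mu|c_\mu|\le\ell_*$, then $\lim_n\tail_R(\vartheta_j)\le Ce^{-cR^2}$ for all $R\ge1$.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $\sigma$. For a large $C_1=C_1(\sigma)$, define
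\begin{align}
 Q_0=1+\max_{\mathcal X}|x|^2\,,\quad Q_l=C_1Q_{l-1}^2\,,\qquad \tilde Q_{d+1}=1\,,\quad \tilde Q_l=C_1Q_{l-1}^2\tilde Q_{l+1}^2\,.
\end{align}
We choose $\ell_*\le1$ last, small in terms of all these numbers. We claim that
\begin{align}
 |\Phi^l_{\mu\nu}|\le Q_l\,,\quad |\chi^l_{\mu\nu}|\le Q_l|c_\nu|\,;\qquad
 |\tilde\Phi^l_{\mu\nu}|\le\tilde Q_l\,,\quad \sum_\nu|\tilde\chi^l_{\mu\nu}|\le\tilde Q_l\,. \label{eq:boot}
\end{align}
The induction follows the order of the computation. At step $s$ we prove the first pair of bounds for $l=1,\dots,d$, and then the second pair for $l=d,\dots,1$. In each case, all coefficients of \eqref{eq:site} that define the variable in question have already been bounded. Write $Q=Q_{l-1}$ and $\tilde Q=\tilde Q_{l+1}$.

Let $m_h$ and $m_z$ be the largest sub-Gaussian norms of the variables $h_\mu$ and $z_\mu$ computed so far in layer $l$. They are finite because $\sigma'$ is bounded. The triangle inequality gives
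\begin{align}
 m_h\le CQ+CQ\ell_*m_z\,,\qquad m_z\le C\tilde Q(1+m_h)\,.
\end{align}
For small $\ell_*$ we obtain $m_h\le CQ$ and $m_z\le CQ\tilde Q$. This proves the bounds on $\Phi^l$ and $\tilde\Phi^l$.

Next, let $\partial$ be the derivative along a deterministic direction in $(H,Z)$, and let $u_\mu=\max_{\nu\le\mu}|\partial h_\nu|$. Differentiating \eqref{eq:site},
\begin{align}
 |\partial g_\nu|\le C|\partial Z_\nu|+C(|z_\nu|+\tilde Q)u_\nu\,,\qquad
 u_\mu\le\max|\partial H|+2Q\sum_{\nu<\mu}|c_\nu||\partial g_\nu|\,.
\end{align}
The discrete Gronwall inequality yields
\begin{align}
 u_\mu\le\Big(\max|\partial H|+CQ\sum_\nu|c_\nu||\partial Z_\nu|\Big)\Gamma_\mu\,,\qquad
 \Gamma_\mu=\exp\Big(CQ\sum_{\nu<\mu}|c_\nu|(|z_\nu|+\tilde Q)\Big)\,.
\end{align}
Apply Jensen's inequality with weights proportional to $|c_\nu|$. By the bound on $m_z$, we get $\bE\Gamma_\mu^2\le4$ for small $\ell_*$.

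The choice $\partial=\partial/\partial Z_\nu$ now gives $|\chi^l_{\mu\nu}|\le CQ|c_\nu|$. The choice $\partial Z=0$ and $\partial H_\nu=\operatorname{sign}\tilde\chi^l_{\mu\nu}$ gives
\begin{align}
 \sum_\nu|\tilde\chi^l_{\mu\nu}|=\bE\,\partial g_\mu\le C\,\bE\big[(|z_\mu|+\tilde Q)\Gamma_\mu\big]\le CQ\tilde Q\,.
\end{align}
This proves \eqref{eq:boot}. The uniform bound on $m_z$ implies the lemma.
\end{proof}

\section{The limit beyond the lazy phase}

Throughout this appendix $\gamma>0$, and hence $\eta>\eta_1$.

\subsection{The linear model seen from the spike}

Define
\begin{align}
 a_t=|\hat r_t|\,,\qquad \ep_t=e^{-\beta\gamma(\tau-t)/16}\,,\qquad
 \kappa_s=\sup_{t\ge s}\frac{a_s}{a_t}\max\big(e^{\gamma(t-s)/2},\|A_{t:s}\|\big)\,.
\end{align}
The number $\kappa_s$ bounds how much faster than the residual itself an error made at step $s$ can grow. Let $\mathcal E_K$ be the event that
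\begin{align}
 a_s\le Ke^{-\gamma(\tau-s)/4}\quad\text{and}\quad\kappa_s\le K/\ep_s\qquad\text{for all }s\le\tau\,.
\end{align}

We use the renewal theorem of Guivarc'h and Le Page \cite{glp}, which builds on \cite{kesten}. Consider a finitely supported, strongly irreducible and proximal law in dimension $M\ge2$, with $\gamma>0$. The theorem states that for $v\ne0$, and for $G$ even, continuous and compactly supported in $\bR^M\setminus\{0\}$,
\begin{align}
 \lim_{\rho\downarrow0}\sum_{t\ge0}\bE\,G(\rho A_{t:0}v)=\frac1\gamma\int\!\!\int_0^\infty G(su)\,\frac{ds}{s}\,\pi(du)\,. \label{eq:renewal}
\end{align}

\begin{lemma}\label{lem:lin}
We have $\tau/\log n\to1/(2\gamma)$ in probability, and $\lim_{K\to\infty}\liminf_n\bP(\mathcal E_K)=1$. Up to an overall sign of the vectors, the finite-dimensional distributions of $(\hat r_{\tau+j},B_{\tau+j})_j$ converge, and the limit depends only on $\bT$, $\eta$ and $b$.
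\end{lemma}

\begin{proof}
The process $X(\hat r_t)-\gamma t$ is a martingale with bounded increments. Azuma's inequality gives the claim about $\tau$. It also shows that $\sup_{t\ge s}[\gamma(t-s)/2-\log(a_t/a_s)]$ has an exponential tail, uniformly given the past at $s$. For unit vectors $v,v'$, telescoping gives
\begin{align}
 \sup_t\log\frac{|A_{t:0}v'|}{|A_{t:0}v|}\le C\sum_{i\ge0}\mathrm{dist}(A_{i:0}v,A_{i:0}v')\,.
\end{align}
By \eqref{eq:lepage}, outside an event of probability $C\varrho^{k/2}$ each term with $i\ge k$ is at most $\varrho^{i/(2\alpha)}$, and the sum is then at most $k+C$. Letting $v'$ run over a basis, we conclude that
\begin{align}
 \bP(\kappa_s>u\mid\text{past at }s)\le Cu^{-c}\,. \label{eq:kappa}
\end{align}

After a first visit of $a_t$ to an interval $[e^{-m-1},e^{-m})$, at a time $s$, all visits occur within $(2/\gamma)\log(e\kappa_s)$ steps. The number of visits therefore has a uniform exponential tail. Fix $\delta\in(0,1)$. By \eqref{eq:kappa} and a sum over $m\ge0$, outside an event of probability $C_\delta K^{-c}$ we have $\kappa_s\le Ka_s^{-\delta}$ whenever $a_s<1$.

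Let $T$ be the first step with $a_T\ge1$, and let $s<T$. The definition of $\kappa_s$ gives $a_s^2\le a_s^{1+\delta}\le CKe^{-\gamma(T-s)/2}$. Also $a_s\ge C^{-(T-s)}$, so $\kappa_s\le Ke^{\beta\gamma(T-s)/16}$ if $\delta$ is small. The remaining steps are few, since $-1\le\tau-T\le(2/\gamma)\log\kappa_T$. In each of them $a_s$ and $\kappa_s$ grow by at most a constant factor. Enlarging $K$ proves the claim about $\mathcal E_K$.

The convergence in \eqref{eq:renewal} is uniform over unit vectors $v$. Indeed, $|A_{t:0}(v'-v)|\le\kappa_0|v'-v||A_{t:0}v|$ for all $t$, where $\kappa_0$ refers to the walk started at $v$. By \eqref{eq:kappa} and the bound on visits, the sums in \eqref{eq:renewal} are thus equicontinuous in $v$, uniformly in $\rho$.

Now let $\varphi(v,B_0,\dots,B_{2k})$ be bounded, continuous and even in $v$. By the Markov property,
\begin{align}
 \bE\big[\varphi(\hat r_{\tau-k},B_{\tau-k},\dots,B_{\tau+k});\,\tau\ge k\big]&=\sum_{t\ge0}\bE\,G(\hat r_t)\,,\\
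 G(v)&=\bE\Big[\varphi(v,B_0,\dots,B_{2k});\ |A_{k:0}v|<1\le\inf_{t>k}|A_{t:0}v|\Big]\,.\nonumber
\end{align}
The function $G$ is even, bounded and supported in an annulus. Since $\kappa_0<\infty$, it is continuous at $v$ unless $|A_{k:0}v|$ or $\inf_{t>k}|A_{t:0}v|$ has an atom at one. That happens at only countably many points of each ray. So $G$ is continuous almost everywhere for the measure in \eqref{eq:renewal}, and \eqref{eq:renewal} extends to it. As $r_0\to0$ in probability and $r_0$ is independent of the batches, the expectations converge to a limit that does not involve $r_0$. These limits are consistent in $k$, and they define $(v_j,\mathbf B_j)$.
\end{proof}

\subsection{Convergence of the network}

\begin{proof}[Proof (Theorem~\ref{thm:limit})]
Let $\vartheta^k_t$, for $t\ge\tau-k$, be the seeded run that starts at step $\tau-k$ with seed $\hat r_{\tau-k}$ and uses the actual batches. Fix $K$, and work on $\mathcal E_K$ and on the event of Lemma~\ref{lem:init}. The estimates below are pathwise, so $\tau$ need not be a stopping time. The symbol $o(1)$ refers to $n\to\infty$ in probability, with $k$ fixed. For $\tau-k\le t\le\tau$ we have $c^{k+1}\le a_t\le C^k$, so errors of order $n^{-1/2}$ are $o(1)a_t$. We repeatedly use that $a_{s+1}/a_s$ is bounded above and below, and that for $s\le t\le\tau$,
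\begin{align}
 n^{-\beta}\le\Big(\sum_{i\le t}a_i\Big)^\beta\le C_K\ep_t^4\,,\qquad
 \max(1,\|A_{t:s}\|)\le\frac{K}{\ep_s}\frac{a_t}{a_s}\,. \label{eq:path}
\end{align}

\emph{Step 1: both residuals follow the linear model.} We claim that there is $j_0=j_0(K)$ such that, for $t\le\tau-j_0$,
\begin{align}
 |r_t-\hat r_t|\le C_K\ep_t^3a_t\le a_t/2\,. \label{eq:shadow}
\end{align}
Suppose this holds before step $t$. For $s<t$, the parameters up to step $s+1$ then lie within $C\sum_{i\le s}a_i$ of $\theta_0$, so $\|E_s\|\le C_K\ep_s^4$. By \eqref{eq:rec} and \eqref{eq:path},
\begin{align}
 |r_t-\hat r_t|=\Big|\sum_{s<t}A_{t:s+1}E_sr_s\Big|\le C_Ka_t\sum_{s<t}\ep_s^3\,.
\end{align}
The sum is geometric, and the constant used only $|r_s|\le2a_s$. So the induction closes when $j_0$ is large.

For the seeded run, Lemma~\ref{lem:init} gives $|F(\vartheta^k_{\tau-k})-\hat r_{\tau-k}|\le(C_K\ep_{\tau-k}^4+o(1))a_{\tau-k}$. By \eqref{eq:path}, this initial error contributes at most $(C_K\ep_{\tau-k}^3+o(1))a_t$ at step $t$. The same induction proves \eqref{eq:shadow} with $F(\vartheta^k_t)$ in place of $r_t$, with probability tending to one.

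In particular, up to step $\tau-j_0$ the coefficients of the seeded run have total length at most $C_Ke^{-\gamma j_0/4}$. Enlarge $j_0$ so that this is below $\ell_*/2$. By Lemmas~\ref{lem:unif} and~\ref{lem:tail}, for each fixed $R\ge1$,
\begin{align}
 \tail_R(\vartheta^k_t)\le Ce^{-cR^2}+o(1)\qquad(\tau-k\le t\le\tau-j_0)\,, \label{eq:tailk}
\end{align}
with constants that do not depend on $k$.

\emph{Step 2: the seed is accurate.} The linear model satisfies $-\eta\sum_{s<t}P_s\hat r_s=\bT^{-1}(\hat r_t-r_0)$. Replacing $J(\theta_s)^*P_sr_s$ by $J_0^*P_s\hat r_s$ in \eqref{eq:sgd} costs at most $C_K\ep_s^3a_s\le C_K\ep_s^2a_t$. Summing over $s<t$, we find for $t\le\tau-j_0$ that
\begin{align}
 \|\theta_t-\theta_0-J_0^*\bT^{-1}\hat r_t\|\le C_K\ep_t^2a_t+C|r_0|\,. \label{eq:seed}
\end{align}

\emph{Step 3: the two runs stay close.} Let $\Delta_t=\theta_t-\vartheta^k_t$. Subtracting the updates,
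\begin{align}
 \Delta_{t+1}=\Delta_t-\eta J(\theta_t)^*P_t\big(F(\theta_t)-F(\vartheta^k_t)\big)-\eta\big(J(\theta_t)-J(\vartheta^k_t)\big)^*P_tF(\vartheta^k_t)+\cO(n^{-1/2})\,.
\end{align}
Apply Lemma~\ref{lem:init} to the second term, and \eqref{eq:stab} and \eqref{eq:tailk} to the third. This gives $\Delta_{t+1}=(I-\eta J_0^*P_tJ_0)\Delta_t+w_t$, with
\begin{align}
 \|w_t\|\le C_KR\,\ep_t^4\|\Delta_t\|+\big(Ce^{-cR^2}+o(1)\big)a_t\,.
\end{align}
The maps $I-\eta J_0^*P_tJ_0$ are the identity on $\ker J_0$. On its orthogonal complement, $J_0$ conjugates them to $I-\eta\Theta(\theta_0)P_t=A_t+o(1)$. Over at most $k$ steps, their product from $s$ to $t$ therefore has norm at most $C\max(1,\|A_{t:s}\|)$, with probability tending to one.

Put $u_t=\|\Delta_t\|/a_t$. By \eqref{eq:path} and \eqref{eq:seed},
\begin{align}
 u_t\le C_K\Big(\ep_{\tau-k}+\ep_{\tau-k}^{-1}e^{-cR^2}+R\sum_{s=\tau-k}^{t-1}\ep_s^3u_s\Big)+o(1)\,.
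\end{align}
Since $\sum_s\ep_s^3\le C$, Gronwall's inequality gives
\begin{align}
 u_t\le C_Ke^{C_KR}\Big(e^{-\beta\gamma k/16}+e^{\beta\gamma k/16-cR^2}\Big)+o(1)\,.
\end{align}
Take $R=k^{2/3}$. The first term then tends to zero as $k\to\infty$. Hence $\vartheta^k_{\tau+j}\rightsquigarrow\theta_{\tau+j}$ on $\mathcal E_K$, for every $j\le-j_0$.

\emph{Step 4: later steps.} Each $\vartheta^k_{\tau+j}$ is tame by Lemma~\ref{lem:unif}. If $\vartheta^k_{\tau+j}\rightsquigarrow\theta_{\tau+j}$, then $F$ and $J$ converge by Lemma~\ref{lem:closed}. The two update rules differ only by the term $y/\sqrt n$, so the convergence passes to $j+1$. It thus holds for every $j$ on $\mathcal E_K$, and letting $K\to\infty$ removes this restriction. So every $\theta_{\tau+j}$ is tame, and $O(\vartheta^k_{\tau+j})\rightsquigarrow O(\theta_{\tau+j})$.

By Lemmas~\ref{lem:unif} and~\ref{lem:lin}, the variables $O(\vartheta^k_{\tau+j})$ and $a_{\tau+j}$ converge in law to $O^k_j(v_{-k},\mathbf B)$ and $|v_j|$, jointly over finitely many $k$ and $j$. It follows that $O^k_j(v_{-k},\mathbf B)$ is Cauchy in probability as $k\to\infty$. It also follows that $(O(\theta_{\tau+j}),a_{\tau+j})_j$ converges in law to $(O_j,|v_j|)_j$. The labels enter neither $O^k_j$ nor the law of $(v_j,\mathbf B_j)$.

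\emph{Step 5: the limit is non-trivial.} Return to $\mathcal E_K$ and let $t=\tau+j$, with $j\le-j_0$ fixed. Let $\Pi_l$ project on the parameters $U,W^1,\dots,W^{l-1}$, and put $\theta'=\theta_0+\Pi_l(\theta_t-\theta_0)$. The points $\theta'$ and $\theta_0$ have the same upper layers, so
\begin{align}
 |F(\theta')-F(\theta_0)|\le C\max_a\|\phi^l(x_a;\theta_t)-\phi^l(x_a;\theta_0)\|\,.
\end{align}
On the other hand, \eqref{eq:seed} and Lemma~\ref{lem:init} give
\begin{align}
 \big|F(\theta')-F(\theta_0)-J_0\Pi_lJ_0^*\bT^{-1}\hat r_t\big|\le(C_K\ep_t^2+o(1))a_t\,.
\end{align}
The matrix $J_0\Pi_lJ_0^*$ dominates the contribution of $U$ to the kernel, so it is at least $cI$. After enlarging $j_0$, the displacement of each layer therefore lies between $ca_t$ and $Ca_t$. By \eqref{eq:shadow}, so does $\sqrt{L_t/n}$.

These closed inequalities pass to the limit, along with $c^{|j|+1}\le a_{\tau+j}\le Ke^{\gamma j/4}$. They hold there for all $j\le-j_0$ with probability at least $\liminf_n\bP(\mathcal E_K)$. Let $K\to\infty$.
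\end{proof}

\subsection{Late times}\label{app:cor}

\begin{proof}[Proof (Corollary~\ref{cor})]
1. On the event in question, \eqref{eq:rec} gives $\limsup_t\|E_t\|\le\eta\|\Theta(\theta_\infty)-\bT\|$. If the right side is small enough, then $X(r_{t+1})\ge X(A_tr_t)-\gamma/2$ for all large $t$. The variables $X(A_tr_t)-X(r_t)-\gamma$, set to zero when $r_t=0$, are bounded martingale differences, so their averages tend to zero almost surely. Hence $X(r_t)\to\infty$, which contradicts $r_t\to0$. This is the instability mechanism of \cite{ce}.

2. The hypothesis says that $\theta_{\tau+j}\rightsquigarrow\theta_\infty$ as $j\to\infty$. Each $\theta_{\tau+j}$ is tame, so $O(\theta_{\tau+j})\rightsquigarrow O(\theta_\infty)$ by Lemma~\ref{lem:closed}. By Theorem~\ref{thm:limit}, the sequence $O_j$ is then Cauchy in probability, and $O(\theta_\infty)$ converges in law to its limit.

3. We use a weight norm as a Lyapunov function, as in \cite{meltzer}. Since $V_{t+1}=V_t-\eta\sum_{a\in B_t}r_{t,a}\phi^d_a$ and $\langle V_t,\phi^d_a\rangle=r_{t,a}+y_a/\sqrt n$,
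\begin{align}
 \|V_{t+1}\|^2-\|V_t\|^2\le-\eta(2-\eta b\sup\sigma^2)|P_tr_t|^2+\frac{2\eta|y|}{\sqrt n}|P_tr_t|\le-c|P_tr_t|^2+\frac Cn\,.
\end{align}
Also $\bE|P_tr_t|^2=(b/M)\bE|r_t|^2$. Summing gives $\bE\sum_{t\le n}L_t/n\le C$. For each $j$ we have $\tau+j\le n$ with probability tending to one, so Fatou's lemma gives the same bound for the sum of the limits.
\end{proof}

\end{document}
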